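\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\mh}{\widehat m_0}
\newcommand{\ph}{\widehat\pi_0}
\newcommand{\pb}{\overline\pi_0}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Null proportion estimators of minimal bias for multiple discrete tests with plug-in FDR control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
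The estimators of the null proportion $\pi_0$ that are commonly plugged into the Benjamini--Hochberg procedure count part of every alternative as a null. We determine how much of this bias is unavoidable when the false discovery rate (FDR) must be controlled in finite samples. Our estimators use transformations that take negative values, and we prove plug-in FDR control for them without monotonicity. For a fixed design, a single estimator attains the smallest possible limit under every mixing distribution. For conditional exact tests this limit is given by two Hankel matrices, and in several standard models it equals $\pi_0$.

For $m$ Fisher's exact tests with $N$ subjects per group and a continuous density of effects, we find the minimal bias with its exact constant when $N\to\infty$ and $\log N=o(\log m)$. It is inversely proportional to an explicit quantity $D$, which behaves like $\sqrt{N\log m/2}$ when $\log m=o(N)$ and equals $N$ when $m\ge16^N$. One closed-form, non-randomized estimator attains it for all such densities. Estimators that are valid for arbitrary alternatives, including those of Storey and Pounds--Cheng type, are worse by an unbounded factor.
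\end{abstract}

\section{Introduction}

\subsection{Background}
Let $p_{(1)}\le\dots\le p_{(m)}$ be the ordered $p$-values of $m$ tests, and let $\mh$ estimate the number $m_0$ of true null hypotheses. The plug-in version of the procedure of Benjamini and Hochberg \cite{BH} (BH) rejects the $R$ smallest $p$-values, where
\begin{equation}\label{eq:BH}
R=\max\{k: p_{(k)}\le \alpha k/\mh\},\qquad \max\emptyset=0 .
\end{equation}
Smaller estimates give more rejections, so one wants the smallest estimator that keeps the FDR below $\alpha$. Finite-sample guarantees go back to \cite{STS,BKY,BR}; see \cite{HJ,GR,IWR} for later developments.

Meah and D\"ohler \cite{MD} proved such a guarantee for the estimators
\begin{equation}\label{eq:MD}
\mh=b+\sum_{i=1}^m g_i(p_i),
\end{equation}
where each $g_i$ is non-decreasing, takes values in $[0,b]$ and has null expectation at least one. The bias of \eqref{eq:MD} has one part due to the nulls and one due to the alternatives. They showed how to remove the first part for discrete tests. They then asked which transformations minimize the remaining bias or the mean squared error, and whether transformations may depend on the data.

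As long as the alternatives are unrestricted, the second part cannot be removed. Data with marginal law $G$ and null law $P_0$ are compatible with a null proportion as large as $\operatorname{ess\,inf}dG/dP_0$ \cite{GW}. Gao and Roquain \cite{GR} recently constructed optimal plug-in estimators for that setting. An exact test, however, comes with a sampling model for its alternatives: the counts are binomial or Poisson whether or not the null holds.

It is known that such a model helps with estimation. Oscillating kernels estimate $\pi_0$ consistently in Gaussian and some other families \cite{Jin,CJ,Chen}. Brennan et al.\ \cite{BVJ} obtain conservative confidence bounds, in the spirit of one-sided inference \cite{Don}. The orders $1/N$ and $1/\sqrt{N\log m}$ govern the Wasserstein estimation of a binomial mixing distribution \cite{TKV,VKVK}. These works do not provide finite-sample plug-in FDR control. To our knowledge, the smallest bias compatible with such control has not been determined for these discrete models.

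\subsection{Contributions}
We solve the minimal bias problem asymptotically, with no restriction on the form of the competing estimators.
\begin{itemize}
\item We prove plug-in FDR control for signed, non-monotone transformations (Section~\ref{sec:general}). One construction has a bounded safety margin and allows data-dependent transformations. The other applies to any conservative statistic with bounded differences.
\item For a fixed design we identify the smallest possible limit and attain it with a single estimator (Section~\ref{sec:fixed}). The limiting bias is zero for two-sample Poisson tests and for $z$-tests. It is also zero in the simulation model of \cite{MD} as soon as there are two subjects per group.
\item Our main result, Theorem~\ref{thm:fisher}, gives the minimal bias for Fisher's exact tests as a function of both $N$ and $m$, with its exact constant. The optimal estimator does not use the effect distribution, whereas the lower bound holds even for estimators tuned to it. The same estimator is asymptotically optimal in mean squared error.
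\end{itemize}
The rest of this section fixes the setting. Section~\ref{sec:discussion} discusses the scope of the results, and all proofs are in the Appendix.

\subsection{Distributional assumptions}
We observe independent $Y_1,\dots,Y_m$ in a measurable space $\cY$. A \emph{model} consists of a set $\cP_0$ of null laws and a set $\cP_1$ of alternative laws. A \emph{configuration} is a set $\cH_0\subset\{1,\dots,m\}$ of size $m_0$ together with a law for each $Y_i$, taken from $\cP_0$ if $i\in\cH_0$ and from $\cP_1$ otherwise. These laws may all differ. Tests with different designs are covered by recording the design in $Y_i$.

All laws are assumed to have densities in one separable space $L^1$ over a $\sigma$-finite measure, which is automatic for discrete data. The $p$-values $p_i=p(Y_i)$ lie in $(0,1]$ and satisfy $\P(p_i\le t)\le t$ for $i\in\cH_0$.

FDR control is always required in every configuration. To measure bias we use the \emph{mixture model}, in which the laws of the $Y_i$ are drawn independently from a prior that gives probability $\pi_0$ to $\cP_0$. The $Y_i$ are then i.i.d.\ with a marginal law $G$. We write $\ph=\mh/m$ and call $\E\ph-\pi_0$ the bias.

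\subsection{FDR control for plug-in estimates}
An estimator is a possibly randomized statistic with values in $(0,\infty]$. We consider two requirements:
\begin{align}
&\text{procedure \eqref{eq:BH} has FDR at most $\alpha$, for all $\alpha\in(0,1)$ and all configurations;}\tag{FDR}\label{FDR}\\
&\E(m_0/\mh)\le1\quad\text{in all configurations.}\tag{IM}\label{IM}
\end{align}
The criterion of Blanchard and Roquain \cite{BR} asks that $\mh$ be non-decreasing in each $p$-value, and that $\E(1/\mh)\le1/m_0$ after any one null $p$-value is set to zero. It implies both \eqref{FDR} and the inverse moment bound \eqref{IM}. Our optimal estimators are not monotone, but they have both properties. Our lower bounds treat each property separately.

\section{Two general results for signed transformations}\label{sec:general}

For $\sum_i g(Y_i)$ to be conservative, $g$ only has to be non-negative on average under each alternative. We therefore work with the class
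\[
\cG=\bigl\{g:\cY\to\mathbb R\text{ bounded}:\ \E_Pg\ge1\text{ for }P\in\cP_0,\ \ \E_Pg\ge0\text{ for }P\in\cP_1\bigr\}.
\]

\begin{example}\label{ex:three}
Binomial tests, and Fisher's exact tests given their margins, have laws of the form
\begin{equation}\label{eq:family}
P_\psi(x)=f(x)\psi^x/Z(\psi),\qquad x\in\{0,\dots,n\},\quad \psi>0,
\end{equation}
where $\psi$ is an odds ratio and $f=P_1>0$ is the null law. Fix $\psi_1\ne1$. Let $g$ vanish outside $\{k-1,k,k+1\}$, and let $fg$ take the values $(\psi_1^2,-2\psi_1,1)/(1-\psi_1)^2$ at these points. Then
\[
\E_\psi g=\frac{\psi^{k-1}(\psi-\psi_1)^2}{(1-\psi_1)^2Z(\psi)}.
\]
Hence $g\in\cG$, and alternatives with odds ratio $\psi_1$ contribute no bias. No non-negative transformation in $\cG$ has this property.
\end{example}

\subsection{A product form with a bounded safety margin}
A signed sum can be zero or negative, so \eqref{eq:MD} cannot be used as it stands. For transformations $g_i\le b$, where $b\ge1$, define instead
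\begin{equation}\label{eq:product}
\frac1{\mh}=\int_0^{1/b}\prod_{i=1}^m\bigl(1-u\,g_i(Y_i)\bigr)\,du .
\end{equation}
This combines the generating function formula for inverse moments \cite{CS} with the products used in testing by betting \cite{WR}.

Fix $\lambda\in(0,1)$. As in \cite{STS,HJ}, the \emph{capped} procedure replaces the critical values in \eqref{eq:BH} by $\min(\lambda,\alpha k/\mh)$. Let $\widetilde Y_j=Y_j$ if $p_j>\lambda$, and let $\widetilde Y_j$ be a fixed censoring symbol otherwise.

\begin{theorem}\label{thm:product}
For each $i$, let $g_i\in\cG$ be at most $b$ and vanish on $\{p\le\lambda\}$. It may be chosen as a measurable function of $\widetilde Y_1,\dots,\widetilde Y_{i-1}$. Then the capped procedure with estimator \eqref{eq:product} controls the FDR at level $\alpha$ in every configuration. Moreover, with $S=\sum_ig_i(Y_i)$ and $v=\sum_ig_i(Y_i)^2$,
\begin{equation}\label{eq:sandwich}
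S\le\mh\le S+2b+2v/S\qquad\text{whenever }S>0 .
\end{equation}
\end{theorem}

For uniformly bounded transformations and $S$ of order $m$, the safety margin $\mh-S$ is thus bounded, just as in \eqref{eq:MD}.

\begin{remark}
For the transformations in \eqref{eq:MD}, the estimator \eqref{eq:product} is monotone. The moment computation in the proof then verifies the criterion of \cite{BR}, so no cap is needed. Since $1-ug\ge(1-ub)^{g/b}$ for $0\le g\le b$, we get $\mh\le b+S$. Hence \eqref{eq:product} is never larger than \eqref{eq:MD}, and the two agree for Storey's estimator.
\end{remark}

\subsection{Removing the cap}
Optimal estimators also use the observations with small $p$-values, in a non-monotone way. A single null can then move $\mh$ across a value at which $R$ jumps. We show that a small amount of noise makes this harmless. For symmetric two-sided tests the data already contain such noise.

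Suppose that each test comes with a sign $\xi_i\in\{-1,0,1\}$, that the pairs $(Y_i,\xi_i)$ are independent, and that for $i\in\cH_0$ and $t>0$,
\begin{equation}\tag{Sign}\label{Sign}
(Y_i,\xi_i)\overset{d}{=}(Y_i,-\xi_i),\qquad \P(p_i\le t,\ p_i<1)\le3t\,\P(\xi_i\ne0).
\end{equation}
Auxiliary fair coins always satisfy \eqref{Sign}. For balanced two-sided Fisher and Poisson tests, and for two-sided $z$-tests, $\xi_i$ can instead be the direction of the observed effect and $Y_i$ the unsigned data (Lemma~\ref{lem:sign}). The estimator is then non-randomized.

\begin{theorem}\label{thm:stable}
Let $m\ge3$ and $L\ge1$. Let $T=T(Y_1,\dots,Y_m)$ change by at most $L$ when one argument is changed, and assume that $\E T\ge m_0$ in every configuration. Write $T_+=\max(T,0)$.
\begin{itemize}
\item[(a)] Under \eqref{Sign}, for each $\kappa\in(0,1]$, both \eqref{FDR} and \eqref{IM} hold for
\begin{equation}\label{eq:stable}
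\mh=T_++\kappa\,\#\{i:\xi_i=1\}+20L\sqrt m\,(\log m)/\kappa .
\end{equation}
\item[(b)] If $\cY$ is finite and $s=\min_yp(y)$, no signs are needed: both properties hold for
\[
\mh=T_++L\sqrt{m\log m}+|\cY|\sqrt{m/s}+1/s .
\]
\end{itemize}
\end{theorem}

In particular, every conservative statistic with $L=o(\sqrt m/\log m)$ can be given exact plug-in FDR control at a cost of $o(m)$.

\section{Minimal bias for a fixed design}\label{sec:fixed}

Let $\cK$ be the closed convex hull, in $\mathbb R\times L^1$, of the points $(1,P)$ with $P\in\cP_0$ and $(0,P)$ with $P\in\cP_1$. It contains the pair $(\pi_0,G)$ of every mixture model. Define
\[
\pb(G)=\max\{\rho:(\rho,G)\in\cK\},
\]
the largest null proportion that is compatible with $G$.

\begin{theorem}\label{thm:limit}
The following statements hold in every model.
\begin{itemize}
\item[(a)] For every mixture, $\pb(G)=\inf_{g\in\cG}\E_Gg$.
\item[(b)] An estimator with \eqref{IM} satisfies $\E\ph\ge\pb(G)-1/m$. An estimator with \eqref{FDR} satisfies $\P(\ph>t)\ge\pb(G)-t$ for all $t\in(0,1)$. In particular, a sequence of estimators with \eqref{FDR} cannot converge in probability to a value below $\pb(G)$.
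\item[(c)] There is one sequence of estimators with \eqref{FDR} and \eqref{IM} such that $\E|\ph-\pb(G)|\to0$ for every mixture. It is non-randomized if $\cY$ is finite. Otherwise it uses only the $Y_i$ and signs satisfying \eqref{Sign}.
\end{itemize}
\end{theorem}

For exact conditional tests, $\pb$ solves the classical maximal mass problem of moment theory \cite{KS}. Related Hankel bounds are used to estimate the number of unseen classes \cite{ML}.

\begin{proposition}\label{prop:hankel}
In the model \eqref{eq:family} with $n\ge1$, put $r_x=G(x)/f(x)$. For $e\in\{0,1\}$ let $H_e=(r_{j+k+e})_{0\le j,k\le(n-e)/2}$. Then
\begin{equation}\label{eq:hankel}
\pb(G)=\min_{e\in\{0,1\}}\ \min\Bigl\{v^\top H_ev:\ \sum_jv_j=1\Bigr\}.
\end{equation}
If $\pi_0<1$, this equals $\pi_0$ exactly when the alternative odds ratios take at most $\lfloor n/2\rfloor$ values.
\end{proposition}

Restricting $v$ to coordinate vectors in \eqref{eq:hankel} gives $\min_xr_x$, the best limit for unrestricted alternatives. The gain from signed transformations therefore comes from the off-diagonal entries of $H_0$ and $H_1$.

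\begin{proposition}\label{prop:zero}
In each of the following cases there are non-randomized estimators with \eqref{FDR} and \eqref{IM}, not depending on the mixing distribution, for which $\E|\ph-\pi_0|\to0$.
\begin{itemize}
\item[(a)] Fisher's exact test for independent $\mathrm{Bin}(N,\theta)$ and $\mathrm{Bin}(N,\theta')$ counts, under every mixture in which $\theta'-\theta$ takes at most $N/2$ non-zero values.
\item[(b)] The two-sided conditional test for equality of two Poisson means, under every mixture.
\item[(c)] The two-sided $z$-test, under every mixture.
\end{itemize}
\end{proposition}

The alternatives simulated in \cite{MD} all have $(\theta,\theta')=(0.1,0.4)$. Part (a) applies to the corresponding mixture for every $N\ge2$.

\section{Minimal bias for Fisher's exact tests}\label{sec:fisher}

When effects can be arbitrarily small, some bias remains, and it depends on both the size and the number of the tests. Each test now consists of independent counts $A\sim\mathrm{Bin}(N,\theta)$ and $A'\sim\mathrm{Bin}(N,\theta')$. The null is $\theta=\theta'$, and $p$ is the two-sided Fisher $p$-value.

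In the mixture model, let $\pi_0\in(0,1)$. The common success probability of a null has a law $\mu_0$ with $\int\{\theta(1-\theta)\}^{-1/2}d\mu_0<\infty$. The pair $(\theta,\theta')$ of an alternative has a positive continuous density $w$ on $[0,1]^2$.

The function $I(s)=\frac12\{(1+s)\log(1+s)+(1-s)\log(1-s)\}$ is convex and increases from $0$ to $\log2$ on $[0,1]$. Set
\begin{equation}\label{eq:eps}
\begin{gathered}
D=N\,I^{-1}\Bigl(\min\Bigl\{\log2,\frac{\log m}{4N}\Bigr\}\Bigr),\qquad
J=\int_0^1w(\theta,\theta)\sqrt{\theta(1-\theta)}\,d\theta,\\
\eps=\frac{2\pi(1-\pi_0)J}{D}.
\end{gathered}
\end{equation}
We will see that $\eps$ is the minimal bias.

To define the estimator, let $\eta=\min\{1,(\log(N\log m)/\log m)^{1/2}\}$ and $d=\lfloor(1-\eta)D\rfloor$. Write $\theta=(1-\cos\varphi)/2$ and $\theta'=(1-\cos\varphi')/2$, and put
\begin{equation}\label{eq:fejer}
Q(\theta,\theta')=F(\varphi-\varphi')+F(\varphi+\varphi'),\qquad
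F(t)=\Bigl(\frac{\sin((d+1)t/2)}{(d+1)\sin(t/2)}\Bigr)^2 .
\end{equation}
Here $F$ is the Fej\'er kernel scaled so that $F(0)=1$; it plays the role of Jin's kernel \cite{Jin} in the Gaussian case. The function $Q$ is a symmetric polynomial of degree at most $d\le N$ in each variable. Hence there is a unique function $g$ with $\E_{\theta,\theta'}g(A,A')=Q(\theta,\theta')$, and $g$ is symmetric. Let $\mh^{\,\mathrm F}$ be the estimator \eqref{eq:stable} with
\[
T=\sum_ig(A_i,A_i'),\qquad L=2\|g\|_\infty,\qquad \kappa=m^{-\eta/4},\qquad \xi_i=\operatorname{sign}(A_i-A_i').
\]

\begin{theorem}\label{thm:fisher}
The estimator $\mh^{\,\mathrm F}$ satisfies \eqref{FDR} and \eqref{IM} for all $N\ge1$ and $m\ge3$. Now fix $\pi_0,\mu_0,w$ and $\delta\in(0,1)$, and let $N\to\infty$ with $\log N=o(\log m)$.
\begin{itemize}
\item[(a)] We have $\E(\ph^{\mathrm F}-\pi_0-\eps)^2=o(\eps^2)$ and $\P(\ph^{\mathrm F}>\pi_0+(1+\delta)\eps)=o(\eps)$.
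\item[(b)] Every sequence of estimators with \eqref{IM} has bias at least $(1-o(1))\eps$. Every sequence with \eqref{FDR} satisfies
\[
\P\bigl(\ph>\pi_0+(1-\delta)\eps\bigr)\ge(\delta-o(1))\eps .
\]
These estimators may use the full tables and may depend on $\pi_0,\mu_0,w$.
\item[(c)] If \eqref{IM} holds conditionally on the margins and for arbitrary alternative laws, then the bias is at least
\[
(1-o(1))\,\frac{2\pi(1-\pi_0)J}{\sqrt{\pi N}} .
\]
\end{itemize}
\end{theorem}

By (a) and (b), $\ph^{\mathrm F}$ asymptotically minimizes both bias and mean squared error under \eqref{IM}, for all $w$ at once. If $\log m=o(N)$, then $D\sim\sqrt{N\log m/2}$. Additional tests reduce the leading term of the bias until $m=16^N$, and from that point on $D=N$.

Part (c) covers all estimators of \cite{MD}, however the transformations are optimized, and every other estimator that meets the criterion of \cite{BR} for arbitrary alternatives. Since $I(s)\le s^2$, we have $D\ge\min(N,\sqrt{N\log m}/2)$. Their bias thus exceeds the minimum by a factor of at least $(1-o(1))D/\sqrt{\pi N}$, which tends to infinity.

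\begin{remark}
The order $\eps$ of the probability in (b) cannot be improved. Property \eqref{FDR} is preserved if an estimator is multiplied by $1-q$ and then replaced by $\infty$ with probability $q$, and one may take $q$ of order $\eps$.
\end{remark}

\section{Discussion}\label{sec:discussion}
The familiar bias of null proportion estimators is the cost of guarding against arbitrary alternatives. Under the sampling model of the tests, finite-sample FDR control is compatible with a smaller bias, which Theorems~\ref{thm:limit} and~\ref{thm:fisher} determine.

The guarantees require independence, and they require the alternatives to follow the model or to be mixtures of its laws. For $\mh^{\,\mathrm F}$ they hold under product-binomial sampling and are not conditional on the margins. The optimality statements are asymptotic, and the margin in \eqref{eq:stable} is too large for moderate $m$. With a continuous density of effects the gain also grows slowly, since $D/\sqrt{\pi N}\le\sqrt{\log m/(2\pi)}$.

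For moderate $m$ the natural candidate is the product form \eqref{eq:product}, with transformations that balance the bias reduction of Example~\ref{ex:three} against their variance. We have not studied this balance numerically. The exact constant when $N$ grows like a power of $m$ also remains open.

\appendix
\section{Auxiliary results and proofs}

\subsection{Some auxiliary results}
We use the following standard facts; see \cite{BLM} for (F2) and (F3).
\begin{itemize}
\item[(F1)] If a step-up procedure with fixed critical values rejects hypothesis $h$, then replacing $p_h$ by $0$ does not change the number of rejections.
\item[(F2)] If a function $T$ of $m$ independent variables has differences bounded by $L$, then $\P(T<\E T-L\sqrt{m\log m})\le m^{-2}$.
\item[(F3)] If each of $S_1,\dots,S_K$ is a sum of $m$ independent variables with values in $[-B,B]$, then $\E\max_k(S_k-\E S_k)\le B\sqrt{2m\log K}$.
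\item[(F4)] Every atom of $\mathrm{Bin}(n,1/2)$ is at most $(n+1)^{-1/2}$. For $0\le j\le N$, the quantity $\binom{2N}{N+j}4^{-N}e^{2NI(j/N)}$ lies in $[(2N+1)^{-1},1]$.
\end{itemize}

\begin{lemma}\label{lem:sign}
Condition \eqref{Sign} holds for the two-sided Fisher test with equal group sizes and for the two-sided conditional test of two equal Poisson means, with $Y$ the unordered pair of counts and $\xi=\operatorname{sign}(A-A')$. It also holds for the two-sided $z$-test, with the absolute value and the sign of the statistic.
\end{lemma}

\begin{proof}
The symmetry is clear, as is the inequality for the $z$-test. For Fisher's test, let $f_z$ be the null law of $A$ given $A+A'=z$. If $z\in\{0,2N\}$, then $p=1$. If $z$ is odd, then $A\ne A'$. If $z=2k$ with $0<k<N$, then
\[
\frac{f_z(k\pm1)}{f_z(k)}=\frac{k(N-k)}{(k+1)(N-k+1)}\ge\frac14,
\]
so $f_z(k)\le2/3$. Conditional super-uniformity now gives
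\[
\P(p\le t,\ p<1)\le t\,\P(0<A+A'<2N)\le3t\,\P(A\ne A').
\]
The Poisson case is the same, because a tie has conditional probability at most $1/2$ when $z\ge1$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $(\rho,G)\in\cK$ and let the $Y_i$ be i.i.d.\ with law $G$. Then \eqref{FDR} implies $\P(\ph>t)\ge\rho-t$ for $t\in(0,1)$, and \eqref{IM} implies $\E\min(\ph,2)\ge\rho-1/m$.
\end{lemma}

\begin{proof}
For fixed $m$, both sides of each inequality are continuous in $(\rho,G)$. We may therefore assume that $(\rho,G)$ comes from a finite mixture and that $\rho>0$. Then $x=m_0/m$ has mean $\rho$ and variance at most $\rho/m$.

At level $\alpha=t$, all hypotheses are rejected when $\ph\le t$. So \eqref{FDR} gives $t\ge\E(x\ind{\ph\le t})\ge\rho-\P(\ph>t)$.

Next, $\min(\ph,2)\ge2\sqrt{\rho x}-\rho x/\ph$. Under \eqref{IM}, the expectation of the right side is at least
\[
2\E\sqrt{\rho x}-\rho=\rho-\E(\sqrt x-\sqrt\rho)^2\ge\rho-\operatorname{Var}(x)/\rho\ge\rho-1/m.\qedhere
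\]
\end{proof}

Let $\ell_j$ be the orthonormal Legendre polynomials on $[0,1]$, so that $\|\ell_j\|_\infty=\sqrt{2j+1}$. The eigenvalues in the next lemma are due to Derriennic \cite{Der}.

\begin{lemma}\label{lem:svd}
There are an orthonormal basis $h_0,\dots,h_N$ for the uniform law on $\{0,\dots,N\}$ and numbers $\sigma_0>\dots>\sigma_N>0$ such that $\E_\theta h_j(A)=\sigma_j\ell_j(\theta)$ for $A\sim\mathrm{Bin}(N,\theta)$. They satisfy
\begin{equation}\label{eq:sigma}
\frac1{2(2N+1)}\le\sigma_j^2\,e^{2NI(j/N)}\le2N+1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal Bh(\theta)=\E_\theta h(A)$. Its adjoint sends $q$ to the function whose value at $a$ is the mean of $q$ under the $\mathrm{Beta}(a+1,N-a+1)$ law. In particular it sends $\theta^j$ to $\prod_{l=1}^j(a+l)/(N+1+l)$. For $j\le N$, it follows that $\mathcal B\mathcal B^*\theta^j$ is a polynomial of degree $j$ with leading coefficient
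\[
\sigma_j^2=\prod_{l=1}^j\frac{N+1-l}{N+1+l}=\frac{N+1}{N+j+1}\binom{2N}{N+j}\Big/\binom{2N}{N}.
\]
Since $\mathcal B\mathcal B^*$ is self-adjoint, $\mathcal B\mathcal B^*\ell_j=\sigma_j^2\ell_j$. Take $h_j=\mathcal B^*\ell_j/\sigma_j$. The bounds follow from (F4).
\end{proof}

\subsection{Proofs of results}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
The estimator is a function of $\widetilde Y_1,\dots,\widetilde Y_m$. Fix $h\in\cH_0$, and let $\mh^{h}$ be its value when $\widetilde Y_h$ is set to the censoring symbol. Let $R_h$ be the number of rejections with estimate $\mh^h$ and with $p_h$ replaced by $0$. Neither quantity depends on $Y_h$.

If $h$ is rejected, then $p_h\le\lambda$, so $\mh=\mh^h$. By (F1) we also have $R=R_h$. The contribution of $h$ to the FDR is therefore at most
\[
\E\frac{\ind{p_h\le\alpha R_h/\mh^h}}{R_h}\le\alpha\,\E\frac1{\mh^h}.
\]
In the product that defines $\mh^h$, factor $h$ equals one and all factors are non-negative. Given the preceding observations, each other factor has mean at most $1-u$ for a null and at most $1$ for an alternative. Hence $\E(1/\mh^h)\le\int_0^1(1-u)^{m_0-1}du=1/m_0$. Summing over $h$ proves FDR control.

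The lower bound in \eqref{eq:sandwich} follows from $1-x\le e^{-x}$. For the upper bound, we use $1-x\ge e^{-x-x^2}$ for $x\le1/2$. It gives $1/\mh\ge\int\phi$, where $\phi(u)=e^{-uS-u^2v}$ and integrals run over $[0,1/(2b)]$. Integrating the derivative of $-(1-2bu)\phi(u)$ yields
\[
1\le\int(2b+S+2uv)\phi(u)\,du .
\]
The density proportional to $\phi$ on this interval has a non-increasing likelihood ratio with respect to the exponential law of rate $S$. Its mean is thus at most $1/S$, and so $1\le(2b+S+2v/S)\int\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
(a) Put $\Lambda=L\sqrt m\,(\log m)/\kappa$ and $c=20\Lambda$. Each of $L$, $L\sqrt{m\log m}$ and $\log m$ is at most $\Lambda$. Fix $h\in\cH_0$, and let $T^h$ be $T$ with $Y_h$ replaced by a fixed point of $\cY$. Define
\[
x_h=(T^h-L)_++\kappa\,\#\{j\ne h:\xi_j=1\}+c .
\]
Then $x_h\le\mh\le x_h+2L+\kappa$. Let $R_h(x)$ be the number of rejections with estimate $x$ and with $p_h$ replaced by $0$. This is a non-increasing function of $x$ with values in $[1,m]$. Put $R_h^+=R_h(x_h)$ and $R_h^-=R_h(x_h+2L+\kappa)$. The quantities $x_h$, $R_h^+$ and $R_h^-$ do not depend on $(Y_h,\xi_h)$.

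\emph{Step 1: the contribution of one null.} We localize the harmonic bound of \cite{BY}. If $h$ is rejected, then $p_h\le\alpha R/x_h$, and (F1) gives $R\in[R_h^-,R_h^+]$. If in addition $p_h=1$, then $R=m=R_h^+$. Writing $1/R=1/R_h^++\int_R^{R_h^+}r^{-2}dr$, we obtain
\[
\frac{\ind{h\text{ rejected}}}{\max(R,1)}\le\frac{\ind{p_h\le\alpha R_h^+/x_h}}{R_h^+}
+\int_{R_h^-}^{R_h^+}\frac{\ind{p_h\le\alpha r/x_h,\ p_h<1}}{r^2}\,dr .
\]
With $q_h=\P(\xi_h\ne0)$, super-uniformity and \eqref{Sign} now give
\begin{equation}\label{eq:step1}
\frac{\mathrm{FDR}}\alpha\le\sum_{h\in\cH_0}\E\,\frac{1+3q_h\log(R_h^+/R_h^-)}{x_h}.
\end{equation}

\emph{Step 2: averaging over the signs.} Condition on all $Y_j$ and $|\xi_j|$ with $j\ne h$, and on the signs of the alternatives. This fixes the function $R_h(\cdot)$. The variable $x_h$ becomes a constant plus $\kappa K$, where $K\sim\mathrm{Bin}(n_h,1/2)$ and $n_h=\#\{j\in\cH_0\setminus\{h\}:\xi_j\ne0\}$. We have
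\[
\log(R_h^+/R_h^-)=\int_1^m\ind{R_h(x_h+2L+\kappa)\le r<R_h(x_h)}\,\frac{dr}r .
\]
For each $r$, the event in this integral confines $x_h$ to an interval of length $2L+\kappa$. It thus confines $K$ to at most $2L/\kappa+2\le4L/\kappa$ values. By (F4),
\[
\E\log(R_h^+/R_h^-)\le(4L/\kappa)(\log m)\,\E(n_h+1)^{-1/2}.
\]
Let $n=\#\{j\in\cH_0:\xi_j\ne0\}$. By independence, $\sum_{h\in\cH_0}q_h\E(n_h+1)^{-1/2}=\E\sqrt n\le\sqrt m$. Consequently
\[
\sum_{h\in\cH_0}3q_h\,\E\log(R_h^+/R_h^-)\le12\Lambda .
\]

\emph{Step 3: conclusion.} We always have $x_h\ge c$ and $x_h\ge T-2L+c$. By (F2), $x_h\ge m_0+17\Lambda$ outside an event of probability at most $m^{-2}$. The right side of \eqref{eq:step1} is therefore at most
\[
\frac{m_0+12\Lambda}{m_0+17\Lambda}+\frac{1+3\log m}{mc}\le1-\frac{5\Lambda}{m+c}+\frac{4\Lambda}{mc}\le1,
\]
because $m+c\le mc$. This proves \eqref{FDR}. Since $\mh\ge x_h$, the right side of \eqref{eq:step1} also bounds $\E(m_0/\mh)$, which proves \eqref{IM}.

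(b) Let $V(t)=\#\{i\in\cH_0:p_i\le t\}$, and let $M$ be the maximum of $V(t)/t$ over the attainable $p$-values $t$. Then $m_0\le M\le m/s$. The false discovery proportion is at most $\alpha M/\mh$, so it suffices to show that $\E(M/\mh)\le1$.

Each $V(t)/t$ has mean at most $m_0$ and variance at most $m/s$. Hence $\E M\le m_0+a$, where $a=|\cY|\sqrt{m/s}$. Let $c=\mh-T_+$, a constant that is at least $3$. By (F2),
\[
\E\frac M{\mh}\le\frac{m_0+a}{m_0+a+1/s}+\frac1{smc}\le1-\frac1{s(m+c)}+\frac1{smc}\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
(a) If $g\in\cG$, then $\E_Pg\ge\rho$ for all $(\rho,P)\in\cK$, so $\E_Gg\ge\pb(G)$. Conversely, let $t>\pb(G)$. The Hahn--Banach theorem gives real numbers $s,\gamma$ and a bounded function $h$ with
\[
s\rho-\E_Ph\le\gamma<st-\E_Gh\qquad\text{for all }(\rho,P)\in\cK .
\]
Taking $(\rho,P)=(\pb(G),G)$ shows that $s>0$. Then $g=(h+\gamma)/s$ lies in $\cG$ and $\E_Gg<t$.

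(b) This follows from Lemma~\ref{lem:lower}.

(c) For $\|g\|_\infty\le B$, the map $G\mapsto\E_Gg$ is $B$-Lipschitz on $L^1$. For every integer $B$ and every $G$ in a countable dense set of densities, choose a minimizing sequence among the $g\in\cG$ with $\|g\|_\infty\le B$. Together with the constant $1$, these functions form a sequence $g^{(1)}=1,g^{(2)},\dots$ in $\cG$ whose infimum in (a) is the same as that of $\cG$, for every $G$.

For $m\le2$ use $\mh=m$. For $m\ge3$ put $B=m^{1/4}$ and $\mathcal I_m=\{k\le m:\|g^{(k)}\|_\infty\le B\}$, and let
\[
T=\min_{k\in\mathcal I_m}\sum_ig^{(k)}(Y_i)+B\sqrt{2m\log m}.
\]
By (F3), $\E T\ge m_0$ in every configuration. Theorem~\ref{thm:stable} applies with $L=2B$ and $\kappa=m^{-1/8}$, and both of its versions give $\mh=T_++o(m)$ uniformly in the data.

In the mixture model, (F3) applied to the sums and their negatives shows that
\[
\E\max_{k\in\mathcal I_m}\Bigl|\frac1m\sum_ig^{(k)}(Y_i)-\E_Gg^{(k)}\Bigr|\le B\sqrt{2\log(2m)/m}\to0 .
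\]
Finally, $\min_{k\in\mathcal I_m}\E_Gg^{(k)}\to\pb(G)$ by (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hankel}]
Associate with $g$ the polynomial $Q(\psi)=\sum_xf(x)g(x)\psi^x$. Then $g\in\cG$ exactly when $Q\ge0$ on $[0,\infty)$ and $Q(1)\ge1$. If $\mu$ is the mixing distribution, then $\E_Gg=\int Q/Z\,d\mu$ and $r_x=\int\psi^x/Z\,d\mu$. Writing $v(\psi)=\sum_jv_j\psi^j$, we get
\begin{equation}\label{eq:quad}
v^\top H_ev=\int\frac{\psi^ev(\psi)^2}{Z(\psi)}\,d\mu=\pi_0v(1)^2+\int_{\psi\ne1}\frac{\psi^ev(\psi)^2}{Z(\psi)}\,d\mu .
\end{equation}
Let $c$ be the right side of \eqref{eq:hankel}. Its minima are attained because the $H_e$ are positive semidefinite.

A polynomial of degree at most $n$ that is non-negative on $[0,\infty)$ is a sum of terms $\psi^ev(\psi)^2$ with $e\in\{0,1\}$, each of degree at most $n$ \cite{KS}. Each term contributes at least $cv(1)^2$ to $\E_Gg$, so $\E_Gg\ge cQ(1)\ge c$. A single minimizing term gives equality. Theorem~\ref{thm:limit}(a) now yields \eqref{eq:hankel}.

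By \eqref{eq:quad}, $c=\pi_0$ exactly when some polynomial of degree at most $\lfloor n/2\rfloor$ with $v(1)=1$ vanishes at $\mu$-almost every $\psi\ne1$. This is the stated condition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
By Theorem~\ref{thm:limit}(c), it suffices to show that $\pb(G)=\pi_0$. In (a) we use the full tables, which form a finite set. In (b) and (c) we use the unsigned data and Lemma~\ref{lem:sign}.

(a) Let $\Delta_1,\dots,\Delta_k$ be the non-zero differences. The polynomial $\prod_l\{1-(\theta'-\theta)/\Delta_l\}^2$ has degree $2k\le N$ in each variable. It is therefore the expectation of some $g$. This $g$ lies in $\cG$ and has $\E_Gg=\pi_0$.

(b), (c) Every unsigned law comes from a mixing distribution that is invariant under exchanging the two means, or under changing the sign of the mean. We may thus work with invariant mixing distributions, for which the unsigned law determines the full law.

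Let finite mixtures $\mu_n$ give points $(\rho_n,G_n)\to(\rho,G)$. The observation tends to infinity in probability as the parameter does, so tightness of $(G_n)$ implies tightness of $(\mu_n)$. Every weak limit point of $(\mu_n)$ has marginal law $G$. By uniqueness of Laplace transforms in (b), and of Fourier transforms in (c), it is the invariant version of the true mixing distribution. The null parameter set is closed, so the portmanteau theorem gives $\rho\le\pi_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
Expanding the Fej\'er kernel gives
\[
Q=\frac2{d+1}\sum_{|j|\le d}\Bigl(1-\frac{|j|}{d+1}\Bigr)\cos(j\varphi)\cos(j\varphi'),
\]
which confirms the degree of $Q$. By \eqref{eq:fejer}, $0\le Q\le2$ everywhere and $Q\ge1$ on the diagonal. Hence $g\in\cG$. Properties \eqref{FDR} and \eqref{IM} follow from Theorem~\ref{thm:stable}(a) and Lemma~\ref{lem:sign}.

In the asymptotic regime, $D\to\infty$ and $\eta\to0$, so $d+1\sim D$. Since $D\le N$, we have $1/\eps=O(N)$. Let $w_*=\min w>0$. In the angle variables, the alternative density on $[0,\pi]^2$ is
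\[
W(\varphi,\varphi')=\tfrac14w(\theta,\theta')\,|\sin\varphi\sin\varphi'|,
\qquad\text{and}\qquad\int_0^\pi W(\varphi,\varphi)\,d\varphi=J .
\]
The same formula defines $W$ as a continuous function on the torus $[-\pi,\pi)^2$.

\medskip\noindent\emph{Proof of (a).} We first compute $\E_Gg$. On the diagonal, $Q=1+F(2\varphi)$. For $0<\varphi<\pi$,
\[
(d+1)F(2\varphi)\le\min\Bigl\{\frac1{\sin\varphi},\frac1{(d+1)\sin^2\varphi}\Bigr\},
\qquad\sin\varphi=2\sqrt{\theta(1-\theta)} .
\]
Dominated convergence gives $\int F(2\varphi)\,d\mu_0=o(1/D)$. For the alternatives, $(d+1)F/(2\pi)$ is an approximate identity on the circle, so
\[
\iint Qw\,d\theta\,d\theta'=\frac12\int_{-\pi}^\pi\!\int_{-\pi}^\pi F(\varphi-\varphi')W(\varphi,\varphi')\,d\varphi\,d\varphi'\sim\frac{2\pi J}{d+1}.
\]
Thus $\E_Gg=\pi_0+(1+o(1))\eps$.

Next we bound $g$. Write $Q=\sum_{j,k\le d}q_{jk}\ell_j(\theta)\ell_k(\theta')$, where $\sum q_{jk}^2\le4$. By Lemma~\ref{lem:svd},
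\[
g(a,a')=\sum_{j,k\le d}\frac{q_{jk}}{\sigma_j\sigma_k}h_j(a)h_k(a').
\]
Its $L^2$ norm under the uniform law on the $(N+1)^2$ tables is at most $2\sigma_d^{-2}$. Convexity of $I$ gives $2NI(d/N)\le(1-\eta)(\log m)/2$. By \eqref{eq:sigma},
\[
\|g\|_\infty\le2(N+1)\sigma_d^{-2}\le24N^2m^{(1-\eta)/2}.
\]
Since $\E_Gg\ge0$, it follows that
\[
\bigl\{\E(\ph^{\mathrm F}-\E_Gg)^2\bigr\}^{1/2}\le\frac{\|g\|_\infty}{\sqrt m}+\kappa+\frac{40\|g\|_\infty\log m}{\kappa\sqrt m}
=O\bigl(N^2(\log m)\,m^{-\eta/4}\bigr).
\]
Eventually $m^\eta=(N\log m)^{1/\eta}$, so this bound is smaller than every fixed power of $1/N$. This proves the first claim, and Markov's inequality proves the second.

\medskip\noindent\emph{Proof of (b).} Let $\mu$ be the mixing distribution on $[0,1]^2$, and fix $\gamma\in(0,1/2)$. We move alternative mass onto equally spaced lines in the angle variables, one of which is the diagonal.

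\emph{Step 1: a trigonometric minorant.} Choose a continuous $\chi$ with values in $[0,1]$ and compact support in $(0,\pi)^2$ such that $\int_0^\pi(\chi W)(\varphi,\varphi)\,d\varphi\ge(1-\gamma)J$. The function
\[
u=\frac{(1-\gamma)\chi W}{\sin^2\varphi\,\sin^2\varphi'},
\]
extended by zero, is continuous on the torus. Hence there is a trigonometric polynomial $P$ with $u\le P\le u+\gamma w_*/16$. Put $V=P\sin^2\varphi\sin^2\varphi'$. This is a non-negative trigonometric polynomial whose degree in each variable is at most some $k_0$ that does not depend on $N$ or $m$. It satisfies
\begin{equation}\label{eq:minorant}
\sum_{\pm,\pm}V(\pm\varphi,\pm\varphi')\le W(\varphi,\varphi'),\qquad
\int_{-\pi}^\pi V(\varphi,\varphi)\,d\varphi\ge(1-2\gamma)J .
\end{equation}

\emph{Step 2: a second mixture.} Let $j_0=\lceil(1+\gamma)D\rceil$ and $n=j_0+k_0$. Define a signed measure $\nu$ on the torus by
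\[
\int\Phi\,d\nu=\frac{2\pi}n\sum_{l=0}^{n-1}\int_{-\pi}^\pi\Phi\Bigl(\varphi,\varphi+\frac{2\pi l}n\Bigr)d\varphi-\iint\Phi\,d\varphi\,d\varphi' .
\]
It annihilates $e^{i(j\varphi+k\varphi')}$ unless $j=-k$ is a non-zero multiple of $n$. Hence it annihilates every trigonometric polynomial whose degree in at least one variable is below $n$.

Let $\mu'$ be the sum of $\mu$ and the image of $(1-\pi_0)V\nu$ under $(\varphi,\varphi')\mapsto(\theta,\theta')$. Then
\begin{equation}\label{eq:match}
c_{jk}:=\int\ell_j(\theta)\ell_k(\theta')\,d(\mu'-\mu)=0\qquad\text{if }\min(j,k)<j_0 .
\end{equation}
In particular, $\mu'$ has total mass one. The first part of \eqref{eq:minorant} shows that $\mu'\ge0$. By the second part, the line $l=0$ gives $\mu'$ a null proportion
\begin{equation}\label{eq:rho}
\rho\ge\pi_0+(1-\pi_0)\frac{2\pi}n(1-2\gamma)J=\pi_0+\Bigl(\frac{1-2\gamma}{1+\gamma}-o(1)\Bigr)\eps .
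\end{equation}

\emph{Step 3: the mixtures are indistinguishable.} Let $G'$ be the law of a table under $\mu'$. Lemma~\ref{lem:svd} and Parseval's identity give
\[
(N+1)^2\sum_{a,a'}\{G'(a,a')-G(a,a')\}^2=\sum_{j,k\le N}\sigma_j^2\sigma_k^2c_{jk}^2 .
\]
If $j_0>N$, then $G'=G$ by \eqref{eq:match}. Otherwise $D<N$, so $4NI(D/N)=\log m$. Convexity then gives $4NI(j_0/N)\ge(1+\gamma)\log m$, and \eqref{eq:sigma} yields $\sigma_{j_0}^4\le(2N+1)^2m^{-1-\gamma}$.

We also have $c_{jk}^2\le4(2j+1)(2k+1)$ and $G(a,a')\ge(1-\pi_0)w_*(N+1)^{-2}$. Therefore
\[
\zeta:=\sum_{a,a'}\frac{\{G'(a,a')-G(a,a')\}^2}{G(a,a')}\le\frac{4(N+1)^4\sigma_{j_0}^4}{(1-\pi_0)w_*}\le m^{-1-\gamma+o(1)} .
\]
The total variation distance between the $m$-fold products of $G$ and $G'$ is thus at most
\[
\{(1+\zeta)^m-1\}^{1/2}\le m^{-\gamma/2+o(1)}=o(\eps).
\]

Apply Lemma~\ref{lem:lower} to $(\rho,G')$ with $t=\pi_0+(1-\delta)\eps$. Both of its conclusions concern bounded statistics, so they hold under $G$ up to an error $o(\eps)$. Inserting \eqref{eq:rho} and letting $\gamma\downarrow0$ proves (b).

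\medskip\noindent\emph{Proof of (c).} Let $G_1$ be the law of a table under $w$, and let $f_z$ be the null law of $A$ given $A+A'=z$. Put
\[
\rho_z=\min_{a+a'=z}\frac{G_1(a,a')}{f_z(a)} .
\]
Viewing $f_z$ as a law on tables, we have $G_1-\sum_z\rho_zf_z\ge0$. Consider the model in which the $f_z$ are the null laws and the alternatives are arbitrary. In that model $G$ is a mixture with null proportion $\pi_0+(1-\pi_0)\sum_z\rho_z$. By Lemma~\ref{lem:lower}, the bias is at least $(1-\pi_0)\sum_z\rho_z-1/m$.

The quantity $(N+1)^2G_1(a,a')$ is the mean of $w$ under a product of two Beta laws. It therefore equals $w(a/N,a'/N)+o(1)$, uniformly in $(a,a')$. Let $z/(2N)\to\theta\in(0,1)$. Stirling's formula gives $\max_af_z(a)\sim\{\pi N\theta(1-\theta)\}^{-1/2}$. For $|a-z/2|\ge N^{4/5}$, Chebyshev's inequality gives $f_z(a)\le N^{-3/5}$, so these tables eventually do not attain the minimum. Hence
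\[
\rho_z\sim N^{-2}w(\theta,\theta)\sqrt{\pi N\theta(1-\theta)} .
\]
By Fatou's lemma, $\liminf\sqrt N\sum_{z=0}^{2N}\rho_z\ge2\sqrt\pi\,J$, which proves (c).
\end{proof}

\end{document}
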